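# Counting Pairs: A Short Convergence Proof for the Sample Median Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Schaipp, Garrigos, Şimşekli and Gower showed that stochastic gradient descent (SGD) converges at rate $1/\sqrt T$ under state-dependent $\alpha$-stable noise when each step follows the median of an odd number $n\ge3$ of sampled gradients. We give a short, elementary proof of this result and of the bounds for biased SGD on which it rests.

The probabilistic part becomes a counting inequality: a squared median is at most four times the average product of two distinct samples, taken in absolute value. The optimization part treats bias and computational error as a single perturbation. The convergence proof uses no densities, tail integrals or limit theorems, and it covers any symmetric integrable noise in place of stable noise.

## 1 Introduction

Consider the problem
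$$\min_{w\in\mathbb R^d}\ell(w),$$
where the gradient of $\ell$ can only be observed with noise. At iteration $t$ an oracle returns $n$ vectors
$$g_t^{(i)}=\nabla\ell(w_t)+\xi_t^{(i)}(w_t),\qquad i=1,\dots,n.$$
If the noise has infinite variance, then so does the average of these vectors. *Sample Median Gradient Descent* (SMGD) steps along their median instead.

The main convergence theorem of Schaipp et al. (2025, Corollary 5.6) gives SMGD the rate $1/\sqrt T$ under stable noise whose scale may grow with $\|\nabla\ell(w_t)\|$. Its proof has two parts:

1. **A moment bound.** The median is unbiased and has controlled variance (their Lemma A.3).
2. **Rates for biased SGD.** Bounds on bias and variance yield rates for smooth losses (their Proposition 5.3) and convex Lipschitz losses (their Theorem A.4 and Proposition 5.4).

**Moments of the median.** Schaipp et al. reduce the noise to a standard stable variable, integrate against the density of the middle order statistic, and appeal to asymptotic normality for the size of the resulting constant. Puchkin et al. (2024, Proposition 4.1) also obtain unbiasedness and finite variance, assuming polynomial decay of the density and sufficiently many samples.

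It is known that a first moment suffices. Larsen et al. (2021, Theorem 5) prove this with a union bound, an integration of tails, and an integral inequality for monotone functions. Vukovic and Jakovetic (2026) take a similar route to analyze SGD with the medoid. The argument closest to ours is in Bairaktari et al. (2026, Appendix B). They bound the squared median of three variables by a sum of squared pairwise minima, then integrate tails using the inequality of Larsen et al.

**Biased SGD.** Splitting an estimator into gradient, bias and centered noise is standard, as is the descent argument for smooth losses (Ajalloeian and Stich, 2020; Demidovich et al., 2023). In the convex case, the geometric averaging weights and the weighted telescoping sum that we use are those of Schaipp et al.

**Contributions.** We reprove all five statements named above, with two simplifications.

First, we bound the squared median by *products* of distinct samples. The expectation of each product factors by independence, which finishes the argument for every odd $n\ge3$. This replaces both the density computation and the tail integration.

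Second, in the convex case we remove the bias and the computational error together, before expanding any square. What remains is an ordinary unbiased subgradient step. One computation then proves Theorem A.4 and Proposition 5.4 of Schaipp et al., with improved constants. Their logarithmic estimate (Lemma A.5) is replaced by a one-line comparison of the weights.

The full convergence proof is in Appendix A. Appendix B, which that proof does not use, recovers the additional claim of their Lemma A.3 that the variance is $O(1/n)$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$-norm and $\|\cdot\|_F$ for the Frobenius norm. The starting point $w_0$ is deterministic, and $\mathbb E_t$ is expectation given $\mathcal F_t=\sigma(w_0,\dots,w_t)$. We put $u_t=\nabla\ell(w_t)$; for nonsmooth convex $\ell$, this means an $\mathcal F_t$-measurable subgradient. Sums over $i\ne j$ run over ordered pairs.

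## 2 Preliminaries

### 2.1 Heavy-tailed Noise

A random vector $\zeta$ is *symmetric* if $\zeta$ and $-\zeta$ have the same law. For $\alpha\in(0,2]$, the standard symmetric stable law $\mathcal P_\alpha$ has characteristic function $s\mapsto e^{-|s|^\alpha}$. Its variance is infinite when $\alpha<2$, but its first absolute moment is finite when $\alpha>1$ (Nolan, 2020). The convergence proof uses only its symmetry and this first moment.

### 2.2 The Sample Median

An $\ell_p$-sample median of $g^{(1)},\dots,g^{(n)}$ is a minimizer of $m\mapsto\sum_i\|m-g^{(i)}\|_p$. For $p=1$ and odd $n$ it is unique, and each of its coordinates is the middle value of the corresponding coordinates of the sample. This *componentwise median* commutes with translating the sample and with negating it.

## 3 Theory for the Sample Median Gradient Method

SMGD with step size $\eta>0$ is the iteration
$$w_{t+1}=w_t-\eta(m_t+e_t),\tag{1}$$
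where $m_t$ is a sample median of the $g_t^{(i)}$ and $e_t$ is the error made in computing it. The next two propositions hold for *any* random vectors $m_t,e_t$ that satisfy the following assumptions.

> **Assumption 3.1.** For some $\delta_1,\delta_2,\sigma_1,\sigma_2\ge0$ and all $t$,
> $$\|\mathbb E_tm_t-u_t\|^2\le\delta_1^2+\delta_2\|u_t\|^2,\qquad \mathbb E_t\|m_t-\mathbb E_tm_t\|^2\le\sigma_1^2+\sigma_2\|u_t\|^2.$$

> **Assumption 3.2.** For some $\varepsilon\ge0$ and all $t$, $\ \mathbb E\|e_t\|^2\le\varepsilon^2$.

> **Proposition 3.3.** Let $\ell$ be $L$-smooth with $\Delta_0:=\ell(w_0)-\inf\ell<\infty$. Suppose Assumptions 3.1 and 3.2 hold with $\delta_2\le\frac18$, and let $\eta\le\frac1{8L(1+\sigma_2+2\delta_2)}$. Then, for all $T\ge1$,
> $$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\ell(w_t)\|^2\le\frac{4\Delta_0}{\eta T}+4L\eta\sigma_1^2+(4+8L\eta)(\delta_1^2+\varepsilon^2).$$

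For convex losses, the output is the weighted average
$$\bar w_T=\frac1S\sum_{t=0}^{T-1}\theta^tw_t,\qquad \theta=\frac T{T+2},\qquad S=\sum_{t=0}^{T-1}\theta^t.\tag{2}$$
If $\ell$ is $G$-Lipschitz, then $\|u_t\|\le G$. We may then take $\delta_2=\sigma_2=0$, after adding $\delta_2G^2$ to $\delta_1^2$ and $\sigma_2G^2$ to $\sigma_1^2$.

> **Proposition 3.4.** Let $\ell$ be convex and $G$-Lipschitz with a minimizer $w_*$. Suppose Assumptions 3.1 and 3.2 hold with $\delta_2=\sigma_2=0$. Put $D=\|w_0-w_*\|$ and $\beta=\delta_1+\varepsilon$. Then, for all $\eta>0$ and $T\ge1$,
> $$\mathbb E[\ell(\bar w_T)-\inf\ell]\le\frac{3D^2}{2\eta T}+\frac{\eta(\sigma_1^2+G^2)}2+\frac{\eta\beta^2T}4.\tag{3}$$
> For $\eta=1/(\beta T+\sqrt T)$, the right-hand side is at most
> $$\frac{3D^2+\sigma_1^2+G^2}{2\sqrt T}+\Big(\frac{3D^2}2+\frac14\Big)\beta.\tag{4}$$

These statements contain Propositions 5.3 and 5.4 of Schaipp et al. Their Theorem A.4 concerns the case $e_t=0$, $\delta_1=\delta$, $\sigma_1=\sigma$. With $M=\sigma^2+(\delta+G)^2$, it asserts the bound
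$$\frac{2D^2}{\eta T}+\frac{\eta M}2+\frac{\eta\delta^2T}4,$$
which follows from (3) term by term.

That theorem also treats two particular step sizes. The first is $\eta=2D/(TR)$ with $R^2=M/T+\delta^2/2$, for which (3) gives at most $\frac74DR$, against their $2DR$. The second is the step size of (4), and (4) is at most their bound $(2D^2+\sigma^2+\delta^2+G^2)/\sqrt T+(2D^2+1)\delta$.

We now specify the heavy-tailed, state-dependent noise.

> **Assumption 3.5.** The oracle returns $g_t^{(i)}=u_t+\Sigma(w_t)\zeta_t^{(i)}$, where $\Sigma(w_t)\in\mathbb R^{d\times d}$ satisfies
> $$\|\Sigma(w_t)\|_F^2\le c_1+c_2\|u_t\|^2$$
> for constants $c_1,c_2\ge0$. The vectors $\zeta_t^{(1)},\dots,\zeta_t^{(n)}$ are drawn independently of $\mathcal F_t$ as i.i.d. copies of a symmetric vector $\zeta$ with $\mu:=\max_j\mathbb E|\zeta_j|<\infty$.

The noise model of Schaipp et al. is the special case in which $\zeta$ has i.i.d. $\mathcal P_\alpha$ coordinates with $\alpha>1$. The following theorem therefore contains their Corollary 5.6.

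> **Theorem 3.6.** Let $n\ge3$ be odd and let Assumption 3.5 hold. Run (1) with the componentwise median and $e_t=0$, and put $\kappa=4d\mu^2$.
>
> (i) Let $\ell$ be $L$-smooth and bounded below, and let $\eta=c/\sqrt T$ for a fixed $c>0$. Then $\min_{t<T}\mathbb E\|\nabla\ell(w_t)\|^2=O(1/\sqrt T)$. Explicitly, whenever $\sqrt T\ge8cL(1+\kappa c_2)$,
> $$\min_{t<T}\mathbb E\|\nabla\ell(w_t)\|^2\le\frac4{\sqrt T}\Big(\frac{\Delta_0}c+cL\kappa c_1\Big).$$
>
> (ii) Let $\ell$ be convex and $G$-Lipschitz with a minimizer at distance $D$ from $w_0$, and let $\eta=1/\sqrt T$. Then, for all $T\ge1$,
> $$\mathbb E[\ell(\bar w_T)-\inf\ell]\le\frac{3D^2+G^2+\kappa(c_1+c_2G^2)}{2\sqrt T}.$$

**Reading of the original statements.** On three points we follow the proofs of Schaipp et al. rather than their printed statements.

- Their proofs use $\inf\ell>-\infty$ in the smooth case and a minimizer in the convex case.
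- Their condition $\eta=O(1/\sqrt T)$ stands for a step of exact order $1/\sqrt T$, since arbitrarily small steps make no progress.
- Their Proposition 5.4 prints the factor $1/T$ in $\bar w_T$, with which the weights do not sum to one. Its proof, through their Theorem A.4, uses the average (2).

## 4 Conclusion

The median can be large only when at least two independent samples are large, so its second moment is controlled by the square of their first moment. Symmetry makes it unbiased. These two facts are all that the $1/\sqrt T$ rate of SMGD requires from the noise, and neither depends on stability or on independence between coordinates.

# Appendix

## A Proofs for Section 3

### A.1 On the Bias and Variance of the Sample Median

> **Lemma A.1.** Let $n=2k-1\ge3$, and let $m$ be the median of independent real random variables $x_1,\dots,x_n$ with $\mathbb E|x_i|\le a$. Then $\mathbb Em^2\le4a^2$.

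*Proof.* At least $k$ samples are $\ge m$ and at least $k$ are $\le m$. Whatever the sign of $m$, at least $k$ samples therefore satisfy $|x_i|\ge|m|$. Counting ordered pairs of these gives
$$k(k-1)\,m^2\le\sum_{i\ne j}|x_i|\,|x_j|.$$
By independence, the right-hand side has expectation at most $n(n-1)a^2\le4k(k-1)a^2$. ∎

> **Lemma A.2.** Let $n\ge3$ be odd. Under Assumption 3.5, the componentwise median satisfies Assumption 3.1 with $\delta_1=\delta_2=0$, $\sigma_1^2=\kappa c_1$ and $\sigma_2=\kappa c_2$, where $\kappa=4d\mu^2$.

*Proof.* Condition on $\mathcal F_t$. Each coordinate of $m_t-u_t$ is the median of the independent variables $x_i=\langle s,\zeta_t^{(i)}\rangle$, where $s$ is the corresponding row of $\Sigma(w_t)$. We have $\mathbb E_t|x_i|\le\mu\|s\|_1\le\mu\sqrt d\,\|s\|$. Applying Lemma A.1 and summing over the rows gives
$$\mathbb E_t\|m_t-u_t\|^2\le\kappa\|\Sigma(w_t)\|_F^2\le\kappa c_1+\kappa c_2\|u_t\|^2.$$
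Negating all the $\zeta_t^{(i)}$ preserves their joint law and negates $m_t-u_t$. Hence $\mathbb E_tm_t=u_t$. ∎

### A.2 Rates for Smooth Functions: Proof of Proposition 3.3

Both propositions use the same splitting of the direction into an unbiased part and a perturbation:
$$m_t+e_t=v_t+b_t,\qquad v_t=u_t+(m_t-\mathbb E_tm_t),\qquad b_t=(\mathbb E_tm_t-u_t)+e_t.$$
Write $U_t=\mathbb E\|u_t\|^2$ and $\Delta_t=\mathbb E[\ell(w_t)-\inf\ell]$. The two assumptions and the triangle inequality in $L^2$ give
$$\mathbb E_tv_t=u_t,\qquad \mathbb E\|v_t\|^2\le\sigma_1^2+(1+\sigma_2)U_t,\qquad \mathbb E\|b_t\|^2\le\Big(\sqrt{\delta_1^2+\delta_2U_t}+\varepsilon\Big)^2.\tag{5}$$
In both settings $\|u_t\|$ grows at most linearly in $\|w_t\|$. By induction $w_t$ is square integrable, so all the expectations below are finite.

*Proof.* Smoothness gives
$$\ell(w_{t+1})\le\ell(w_t)-\eta\langle u_t,v_t+b_t\rangle+\tfrac{L\eta^2}2\|v_t+b_t\|^2.$$
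Use $-2\langle u_t,b_t\rangle\le\|u_t\|^2+\|b_t\|^2$ and $\|v_t+b_t\|^2\le2\|v_t\|^2+2\|b_t\|^2$, and take expectations. Since (5) implies $\mathbb E\|b_t\|^2\le2(\delta_1^2+\varepsilon^2+\delta_2U_t)$, we obtain
$$\begin{aligned}
\Delta_{t+1}-\Delta_t&\le-\tfrac\eta2U_t+L\eta^2\,\mathbb E\|v_t\|^2+\big(\tfrac\eta2+L\eta^2\big)\mathbb E\|b_t\|^2\\
&\le-\eta\Big[\tfrac12-\delta_2-L\eta(1+\sigma_2+2\delta_2)\Big]U_t+L\eta^2\sigma_1^2+\eta(1+2L\eta)(\delta_1^2+\varepsilon^2).
\end{aligned}$$
The square bracket is at least $\frac14$. Sum over $t<T$, use $\Delta_T\ge0$, and divide by $\eta T/4$. ∎

### A.3 Rates for Convex Lipschitz Functions: Proof of Proposition 3.4

*Proof.* Put $y_t=w_t-w_*$, so that $y_{t+1}=(y_t-\eta v_t)-\eta b_t$. By Cauchy–Schwarz, any two vectors satisfy $\|x+z\|^2\le(1+\frac2T)(\|x\|^2+\frac T2\|z\|^2)$. Since $1+\frac2T=1/\theta$,
$$\theta\|y_{t+1}\|^2\le\|y_t-\eta v_t\|^2+\tfrac T2\eta^2\|b_t\|^2.$$
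Expand the first square on the right and take expectations. Convexity gives $\mathbb E\langle v_t,y_t\rangle=\mathbb E\langle u_t,y_t\rangle\ge\Delta_t$, so by (5),
$$\theta\,\mathbb E\|y_{t+1}\|^2\le\mathbb E\|y_t\|^2-2\eta\Delta_t+\eta^2K,\qquad K:=\sigma_1^2+G^2+\tfrac T2\beta^2.$$
Multiply by $\theta^t$ and sum over $t<T$. The distances telescope, and Jensen's inequality yields
$$\mathbb E[\ell(\bar w_T)-\inf\ell]\le\frac1S\sum_{t<T}\theta^t\Delta_t\le\frac{D^2}{2\eta S}+\frac{\eta K}2.$$
Each of the $T$ terms of $S$ is at least $\theta^T$. Therefore
$$1=(1-\theta)S+\theta^T\le\frac{2S}T+\frac ST,$$
so $1/S\le3/T$, which proves (3).

For (4), substitute $1/(\eta T)=\beta+1/\sqrt T$ and use $\eta\le1/\sqrt T$ and $\eta\beta T\le1$. ∎

### A.4 Rates under Heavy-tailed Noise: Proof of Theorem 3.6

*Proof.* By Lemma A.2, we may take $\delta_1=\delta_2=\varepsilon=0$, $\sigma_1^2=\kappa c_1$ and $\sigma_2=\kappa c_2$.

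The explicit bound in (i) is Proposition 3.3 with $\eta=c/\sqrt T$. For the finitely many remaining $T$, the minimum is at most $\|\nabla\ell(w_0)\|^2$.

Part (ii) is (4) with $\beta=0$ and with $\sigma_1^2$ replaced by $\kappa(c_1+c_2G^2)$. ∎

## B Dependence on the Sample Size

For stable noise, Schaipp et al. obtain the constant $\kappa=d^{2/\alpha-1}C_n$, where $C_n$ is the second moment of the median of $n$ i.i.d. $\mathcal P_\alpha$ variables. Lemma A.2 and Theorem 3.6 also hold with this constant. Indeed, as they observe, $\langle s,\zeta\rangle$ has the law of $\|s\|_\alpha\zeta_1$, because both have the same characteristic function. In the proof of Lemma A.2, row $s$ thus contributes $C_n\|s\|_\alpha^2\le C_nd^{2/\alpha-1}\|s\|^2$.

They further state that $C_n=O(1/n)$. Estimates of this order are classical (Chu and Hotelling, 1955), and we include a direct proof for completeness. It uses the standard facts that $\mathcal P_\alpha$ has a continuous, everywhere positive density $f$ and tail probabilities $O(x^{-\alpha})$ (Nolan, 2020).

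> **Lemma B.1.** There is a constant $K_\alpha<\infty$ such that $C_n\le K_\alpha/(\alpha k-2)$ whenever $n=2k-1$ and $\alpha k>2$.

*Proof.* Let $m$ be the median. For $x>0$, put $q=\mathbb P(\zeta_1>x)\in(0,\frac12)$. Then
$$\mathbb P(|m|>x)=2\sum_{j=k}^n\binom njq^j(1-q)^{n-j}\le2^nq^k(1-q)^{k-1}\le\big(4q(1-q)\big)^k.$$
The function
$$h(x)=x^{-2}\Big[\big(4q(1-q)\big)^{-2/\alpha}-1\Big]$$
is positive and continuous on $(0,\infty)$. As $x\to0$ it tends to $8f(0)^2/\alpha>0$, since $4q(1-q)=1-(1-2q)^2$ and $1-2q\sim2f(0)x$. As $x\to\infty$ it stays bounded away from zero, since $q=O(x^{-\alpha})$.

Hence $h\ge\lambda$ for some $\lambda>0$ depending only on $\alpha$. This means $4q(1-q)\le(1+\lambda x^2)^{-\alpha/2}$, and so
$$C_n=\int_0^\infty\mathbb P(m^2>r)\,dr\le\int_0^\infty(1+\lambda r)^{-\alpha k/2}\,dr=\frac2{\lambda(\alpha k-2)}.\qquad∎$$
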